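# Lexicographic Sensitivity Analysis of Nonlinear Programs in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends the sensitivity theorem of Stechlinski, Khan, and Barton to twice continuously differentiable programs with infinitely many variables, constraints, and parameters. The variables lie in a Hilbert space and the parameters in a separable Banach space. The constraints are bounds in a separable Hilbert space with continuous lattice operations, such as $L^2$ or $H^1_0$. Solutions of such programs need not be piecewise differentiable. Nevertheless, at a strongly regular KKT point with a weakly lower semicontinuous Hessian form, the primal-dual solution is shown to be lexicographically smooth, and all of its lexicographic derivatives are B-subdifferential elements. Both hypotheses follow from linear independence and strong second-order sufficiency if the constraint Jacobian has range of finite codimension and the Hessian is a compact perturbation of a coercive operator. The derivatives are then obtained from convex quadratic programs and a linear system, and one quadratic program suffices for almost every first direction. The dependence on the parameter need not be monotone or have dense range. An example shows that the codimension condition cannot be omitted.

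**Key words.** parametric optimization, lexicographic differentiation, B-subdifferential, strong regularity, vector lattices, obstacle problems

**AMS subject classifications.** 49J52, 49K40, 90C31, 90C48

## 1. Introduction

Stechlinski, Khan, and Barton [21] removed strict complementarity from the sensitivity theory of Fiacco and McCormick [7]. Their main result [21, Theorem 5.5] concerns a finite-dimensional nonlinear program (NLP) at a KKT point satisfying the linear independence constraint qualification (LICQ) and the strong second-order sufficient condition (SSOSC). It characterizes the lexicographic (L-) derivatives of the primal-dual solution, which are elements of the B-subdifferential. The argument needs the number of possible active sets to be finite, so that the solution is piecewise differentiable ($PC^1$). This fails in continuous-time control and in obstacle problems. The present article extends the theorem to such problems.

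L-derivatives were introduced by Nesterov [12] and are evaluated through the lexicographic directional (LD-) derivatives of Khan and Barton [9]. The L-derivatives of a $PC^1$ function are limits of nearby Jacobians [9]. This is false for general lexicographically smooth functions, even for the minimizer of a strongly convex quadratic under countably many linear inequalities (Example 5.10). Piecewise differentiability must therefore be replaced by some other structure. Here that structure is the order of the constraint space.

The programs considered have $C^2$ data, and their constraint set is a *box* in a separable Hilbert space with continuous lattice operations. Theorem 5.2 assumes strong regularity and weak lower semicontinuity of the Hessian form. It gives all LD- and L-derivatives of the solution and proves that every L-derivative is a strong limit of Gâteaux derivatives at nearby parameters. Under an additional surjectivity condition, every B-subdifferential element is an L-derivative. Theorem 5.5 reaches these conclusions from LICQ and SSOSC, each supplemented by a compactness condition that is automatic in finite dimensions. The main new step is Lemma 3.2, which compares the critical cones at perturbed points with the next cone of the lexicographic recursion.

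In finite dimensions, Stechlinski, Jäschke, and Barton [20] built on [14] to compute the LD-derivatives of [21] from a sequence of quadratic programs (QPs); see [13] for a survey. The recursion below is the Hilbert space form of theirs. In infinite dimensions, Lipschitz stability and first directional derivatives are well studied [2, 3, 5, 8, 10, 11, 18], and the B-subdifferential results closest to this work concern the obstacle problem. Rauls and Wachsmuth [17] determined the whole B-subdifferential of the unilateral problem when the parameter ranges over all of $H^{-1}$. Rauls and Ulbrich [15, 16] constructed particular elements for unilateral and bilateral problems when the load depends monotonically on a parameter in an ordered space. The idea of passing to the limit in derivatives through convergence of subspaces comes from these works. Their conditions on the parameter are not needed here, and Example 5.8 shows that without such conditions the two extreme choices of subspace can both fail.

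Section 2 collects background material. Section 3 studies critical cones of boxes, and section 4 treats linearized KKT systems. The sensitivity theorems, an algorithm, and examples are given in section 5. Section 6 concludes.

## 2. Background material

Throughout, $P$ is a separable Banach space, and $X,Y$ are real Hilbert spaces identified with their duals. The space $Y$ is separable. For a closed convex cone $C\subset Y$, the polar is $C^\circ$, and
$$\operatorname{lin}C=C\cap(-C),\qquad \operatorname{sp}C=\operatorname{cl}(C-C).$$
For a nonempty closed convex set $K\subset Y$, let $\Pi_K$ be the metric projection. For $y\in K$, let $R_K(y)=\mathbb R_+(K-y)$, $T_K(y)=\operatorname{cl}R_K(y)$, and $N_K(y)=T_K(y)^\circ$. Given $\zeta\in Y$, with $y=\Pi_K\zeta$ and $\mu=\zeta-y$, the *critical cone* is
$$\mathcal C(K,\zeta)=T_K(y)\cap\mu^\perp .$$

If $C$ is a closed convex cone, then $w=\Pi_C(w+u)$ if and only if $w\in C$, $u\in C^\circ$, and $\langle u,w\rangle=0$. In that case $C'=\mathcal C(C,w+u)$ equals $\operatorname{cl}(C-\mathbb R_+w)\cap u^\perp$, and hence
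$$\operatorname{lin}C+\mathbb Rw\subset\operatorname{lin}C',\qquad \operatorname{sp}C'\subset\operatorname{sp}C\cap u^\perp. \tag{1}$$

The set $K$ is *polyhedric* at $\zeta$ if $R_K(y)\cap\mu^\perp$ is dense in $\mathcal C(K,\zeta)$. The theorem of Mignot and Haraux [8, 10] states that then
$$\frac{\Pi_K(\zeta+t_k\delta_k)-\Pi_K\zeta}{t_k}\to\Pi_{\mathcal C(K,\zeta)}\delta\qquad\text{whenever }t_k\downarrow0,\ \delta_k\to\delta. \tag{2}$$

### 2.1. Generalized derivatives

Let $\psi$ be a Lipschitz map from an open subset of $P$ into a Hilbert space. Then $\psi$ is Gâteaux differentiable outside a set that is null for every nondegenerate Gaussian measure [1, Chapter 6]. In particular, its *Gâteaux points* are dense.

The *B-subdifferential* $\partial^{\rm B}\psi(p)$ is the set of operators $J$ for which there are Gâteaux points $p_k\to p$ with $D\psi(p_k)h\to Jh$ in norm for every $h\in P$. Closures of sets of operators always refer to this strong operator topology. It is metrizable on bounded sets, so $\partial^{\rm B}\psi(p)$ is closed. In finite dimensions the definition is the usual one.

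### 2.2. Lexicographic differentiation

The map $\psi$ is *L-smooth* at $p$ if, for every sequence $M=(m_1,m_2,\dots)$ in $P$, the iterated directional derivatives
$$\psi_0=\psi'(p;\cdot),\qquad \psi_j=\psi_{j-1}'(m_j;\cdot)\quad(j\ge1)$$
exist on $P$. The *LD-derivative* along $M$ has the columns $\psi_{j-1}(m_j)$.

Call $M$ *total* if its span is dense. If $M$ is total and $\psi_j$ converges pointwise to a bounded linear operator, that operator is the *L-derivative* $J_{\rm L}\psi(p;M)$. The set of L-derivatives is $\partial^{\rm L}\psi(p)$. Directions that depend linearly on their predecessors do not alter the recursion, so for $\dim P<\infty$ these are the notions of [9, 12].

### 2.3. Lattices and boxes

From now on, $Y$ is also a vector lattice, and $h\mapsto h^+$ is assumed continuous. Then $\vee$ and $\wedge$ are continuous, and by homogeneity they map bounded sets to bounded sets. Examples are $\mathbb R^m$, $\ell^2$, $L^2(\Omega)$, $H^1(\Omega)$, $H^1_0(\Omega)$, and finite products of these. The norm need not be monotone.

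Write $[\![a,b]\!]=\{s:a\wedge b\le s\le a\vee b\}$. A *box* is a nonempty closed convex set $K$ with $[\![a,b]\!]\subset K$ for all $a,b\in K$. The negative cone $-Y_+$ is a box. So is every nonempty set defined by pointwise lower and upper bounds in the spaces above. The bounds may coincide, which gives equality constraints.

A set $S$ is *truncation invariant* if $[\![0,h]\!]\subset S$ for all $h\in S$. An *ideal* is a truncation invariant subspace. The continuous, symmetric operation
$$h\sqcap s=h^+\wedge s^+-h^-\wedge s^-$$
satisfies
$$h\sqcap s\in[\![0,h]\!]\cap[\![0,s]\!],\qquad h\sqcap s=s\ \text{ if }s\in[\![0,h]\!],\qquad |h\sqcap s-h\sqcap s'|\le|s-s'|.$$

## 3. Critical cones of boxes: Structure and stability

The first lemma shows that critical cones of boxes are again boxes, so that (2) can be iterated. Its polyhedricity statement is classical [2, 10, 22].

**Lemma 3.1.**

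(i) *The closure of a truncation invariant set is truncation invariant.*

(ii) *Let $C$ be a truncation invariant convex cone. Then $C-C$ is an ideal, and each of its nonnegative elements is a sum $e_1+e_2$ with $0\le e_1\in C$ and $0\le e_2\in-C$. If $C$ is closed, then $C$ is a box, and $\operatorname{lin}C$ and $\operatorname{sp}C$ are closed ideals.*

(iii) *Let $K$ be a box, $\zeta\in Y$, and $y=\Pi_K\zeta$. Then $T_K(y)$ and $\mathcal C(K,\zeta)$ are boxes with the same lineality space, and $K$ is polyhedric at $\zeta$.*

*Proof.* (i) If $h_k\to h$ and $s\in[\![0,h]\!]$, then $h_k\sqcap s\in[\![0,h_k]\!]$ and $h_k\sqcap s\to s$.

(ii) For $c,c'\in C$, put $a=c^++c'^+\in C$ and $b=c^-+c'^-\in-C$. Then $|c-c'|\le a+b$. By Riesz decomposition, each $e$ with $0\le e\le|c-c'|$ is a sum $e_1+e_2$ with $0\le e_1\le a$ and $0\le e_2\le b$. This proves the first two claims. If $s\in[\![c,c']\!]$, then $s^+\le a$ and $s^-\le b$, so $s=s^+-s^-\in C$. The remaining claims follow from (i).

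(iii) The set $K-y$ is truncation invariant, and hence so are $R_K(y)$ and $T=T_K(y)$. Let $\mu=\zeta-y$, $h\in T\cap\mu^\perp$, and $s\in[\![0,h]\!]$. Both $s$ and $h-s$ lie in $[\![0,h]\!]\subset T$. Thus $\langle\mu,s\rangle$ and $\langle\mu,h-s\rangle$ are nonpositive with sum zero, and $s\in\mu^\perp$. So $T\cap\mu^\perp$ is truncation invariant, and (ii) applies to both cones. Their lineality spaces agree because $\mu\in T^\circ$. Finally, if $r_k\in R_K(y)$ and $r_k\to h$, then $h\sqcap r_k\in R_K(y)\cap\mu^\perp$ and $h\sqcap r_k\to h$. ∎

The next lemma takes the place of the finiteness of the family of active sets.

**Lemma 3.2.** *Let $K$ be a box and $\zeta_k=\zeta+t_k\delta_k$, where $t_k>0$, $t_k\to0$, and $\delta_k\to\delta$. Put*
$$C=\mathcal C(K,\zeta),\qquad C'=\mathcal C(C,\delta),\qquad \widehat C_k=\mathcal C(K,\zeta_k).$$

(i) *Every $h\in\operatorname{lin}C'$ is the limit of a sequence $h_k\in\operatorname{lin}\widehat C_k$.*

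(ii) *Every weak cluster point of a bounded sequence $h_k\in\operatorname{sp}\widehat C_k$ lies in $\operatorname{sp}C'$.*

(iii) *Every $\nu\perp C'$ is the limit of a sequence $\nu_k\perp\widehat C_k$.*

*Proof.* Let $y=\Pi_K\zeta$, $\mu=\zeta-y$, and $T=T_K(y)$. Define $y_k,\mu_k,T_k$ in the same way from $\zeta_k$. By (2),
$$\frac{y_k-y}{t_k}\to w=\Pi_C\delta,\qquad u_k:=\frac{\mu_k-\mu}{t_k}\to u=\delta-w\in C^\circ .$$

(i) The set $\{h:\operatorname{dist}(h,T_k)\to0\}$ is a closed convex cone. It contains $K-y$, because $K-y_k\subset T_k$. It contains $-w$, because $(y-y_k)/t_k\in T_k$. It therefore contains $\operatorname{cl}(C-\mathbb R_+w)\supset C'$. Given $h\in\operatorname{lin}C'$, choose $a_k\in T_k$ and $b_k\in-T_k$, both converging to $h$. Then $a_k\sqcap b_k$ lies in $\operatorname{lin}T_k=\operatorname{lin}\widehat C_k$ and converges to $h$.

(ii) The sequences $h_k^\pm$ are bounded and lie in the ideals $\operatorname{sp}\widehat C_k$. After passing to subsequences, it suffices to treat $0\le h_k\rightharpoonup h$. The cone $Y_+$ is closed and convex, so $h\ge0$.

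Suppose that $h\notin S:=\operatorname{sp}C'$. The convex cone $S-Y_+=\{s:s^+\in S\}$ is closed and does not contain $h$. Separation gives $\lambda\in Y$ with
$$\langle\lambda,h\rangle=1,\qquad\lambda\perp S,\qquad\langle\lambda,s\rangle\ge0\quad\text{for }s\ge0.$$
It is shown first that
$$\langle\lambda,h_k\wedge e\rangle\to0\qquad\text{whenever }0\le e\in T-T. \tag{3}$$
Since $h_k\wedge(e_1+e_2)\le h_k\wedge e_1+h_k\wedge e_2$ for $e_1,e_2\ge0$, Lemma 3.1(ii) reduces (3) to the case $\sigma e\in T$ with $\sigma\in\{-1,1\}$.

In that case the sequence $s_k=\sigma(h_k\wedge e)$ is bounded and lies in $T\cap\operatorname{sp}\widehat C_k$. Consequently
$$0=\langle\mu_k,s_k\rangle=\langle\mu,s_k\rangle+t_k\langle u_k,s_k\rangle,\qquad\langle\mu,s_k\rangle\le0.$$
Thus $\langle\mu,s_k\rangle\to0$ and $\langle u_k,s_k\rangle\ge0$. Every weak cluster point $s$ of $(s_k)$ satisfies $s\in T\cap\mu^\perp=C$ and $\langle u,s\rangle\ge0$. Since $u\in C^\circ$, it follows that $s\in C\cap u^\perp\subset S$. Hence $\langle\lambda,s\rangle=0$, which proves (3).

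By continuity of $\wedge$ at $(h,h)$, there is $\eta>0$ such that
$$\langle\lambda,a\wedge e\rangle\ge\tfrac12\qquad\text{if }\|a-h\|\le\eta\text{ and }\|e-h\|\le\eta. \tag{4}$$
All $h_k$, and therefore $h$, lie in the closed span of $K-K$, which is the closure of the ideal $T-T$. So one can fix $0\le e\in T-T$ with $\|e-h\|\le\eta$.

Let $\beta=\sup_k\|h_k-h\|$, and choose $n$ with $(\beta^2+1)/n\le\eta^2$. By (3) and weak convergence, indices $k_1<\dots<k_n$ can be chosen successively so that
$$\langle\lambda,h_{k_i}\wedge ne\rangle\le\tfrac14,\qquad|\langle h_{k_i}-h,h_{k_l}-h\rangle|\le\tfrac1n\quad(l<i).$$
The mean $a=\frac1n\sum_ih_{k_i}$ satisfies $\|a-h\|^2\le(\beta^2+1)/n\le\eta^2$. On the other hand,
$$a\wedge e\le\sum_i\frac{h_{k_i}}n\wedge e=\frac1n\sum_ih_{k_i}\wedge ne,$$
so $\langle\lambda,a\wedge e\rangle\le\frac14$. This contradicts (4).

(iii) Let $h_k$ be the orthogonal projection of $\nu$ onto $\operatorname{sp}\widehat C_k$. By (ii), $\|h_k\|^2=\langle\nu,h_k\rangle\to0$. Take $\nu_k=\nu-h_k$. ∎

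**Corollary 3.3.** *Let $K$ be a box and $C=\mathcal C(K,\zeta)$.*

(i) *For every sequence $\zeta_k\to\zeta$, the conclusions of Lemma 3.2 hold with $C'=C$.*

(ii) *If $\nu\perp C$ and $h\in\operatorname{lin}C$, then, as $\zeta',\zeta''\to\zeta$,*
$$|\langle\nu,\Pi_K\zeta'-\Pi_K\zeta''\rangle|+|\langle h,(I-\Pi_K)\zeta'-(I-\Pi_K)\zeta''\rangle|=o(\|\zeta'-\zeta''\|).$$

*Proof.* For (i), take $t_k=\|\zeta_k-\zeta\|^{1/2}+1/k$, so that $\delta=0$. For (ii), let $\Delta=\zeta'-\zeta''$, and let $\widehat C$ be the critical cone at a point of the segment from $\zeta''$ to $\zeta'$. Then
$$|\langle\nu,\Pi_{\widehat C}\Delta\rangle|\le\operatorname{dist}(\nu,\widehat C^\perp)\|\Delta\|,\qquad|\langle h,\Delta-\Pi_{\widehat C}\Delta\rangle|\le\operatorname{dist}(h,\operatorname{lin}\widehat C)\|\Delta\|.$$
By (i), both distances tend to zero uniformly along the segment. Use (2) and integrate. ∎

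For a cone $C$ that is a box, let $\mathcal V(C)$ be the set of closed ideals $V$ with $\operatorname{lin}C\subset V\subset\operatorname{sp}C$.

**Lemma 3.4.** *Every $V\in\mathcal V(C)$ equals $\mathcal C(C,\delta)$ for some $\delta\in Y$.*

*Proof.* Put $F=C\cap V$. If $0\le h\in V$, choose $e_n\in C-C$ with $e_n\to h$. By Lemma 3.1(ii), $h\wedge e_n^+$ is a sum of nonnegative elements of $C$ and $-C$. These are dominated by $h$ and so belong to $V$. Since $h\wedge e_n^+\to h$, it follows that $V=\operatorname{sp}F$.

Choose sequences $(f_n)$ and $(\nu_n)$ that are dense in the unit balls of $F$ and $C^\circ\cap V^\perp$, respectively. Set
$$w=\sum_{n\ge1}2^{-n}f_n,\qquad u=\sum_{n\ge1}2^{-n}\nu_n,\qquad\delta=w+u.$$
Then $w=\Pi_C\delta$. Since $w\pm2^{-n}f_n\in C$, the space $\operatorname{lin}T_C(w)$ contains $F$ and hence $V$. Thus $V\subset\mathcal C(C,\delta)$.

Conversely, let $h\in C\cap u^\perp$. Then $h$ is orthogonal to every $\nu_n$, and hence to $(C+V)^\circ$. By the bipolar theorem, $h=\lim(v_n-c_n)$ with $v_n\in V$ and $c_n\in C$. Now $h\sqcap(-c_n)\in\operatorname{lin}C\subset V$, and $h\sqcap(v_n-c_n)$ differs from this element by at most $|v_n|$ in absolute value. So $h\sqcap(v_n-c_n)\in V$, and in the limit $h\in V$. By polyhedricity, $\mathcal C(C,\delta)$ is the closure of $(C\cap u^\perp)-\mathbb R_+w$, and so is contained in $V$. ∎

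## 4. Linearized KKT systems and their derivatives

Fix bounded operators $A:X\to X$ and $B:X\to Y$. This section assumes that

**(W)** the form $d\mapsto\langle Ad,d\rangle$ is weakly sequentially lower semicontinuous.

Let $K$ be a box, $\zeta\in Y$, $y=\Pi_K\zeta$, and $\mu=\zeta-y$. For $\theta=(a,b)\in X\times Y$, the system $\Lambda(K,\zeta;\theta)$ in the unknown $\xi=(d,u)\in X\times Y$ is
$$Ad+B^*u+a=0,\qquad w=Bd+b,\qquad\mu+u\in N_K(y+w).$$
For a cone $C$, write $\Lambda(C;\theta)$ for $\Lambda(C,0;\theta)$. Its last condition reads $w\in C$, $u\in C^\circ$, $\langle u,w\rangle=0$.

**Definition 4.1.** The pair $(K,\zeta)$ is *$\kappa$-regular* if, for all $\theta$ near $0$, the system $\Lambda(K,\zeta;\theta)$ has exactly one solution $\Sigma(\theta)$ in a fixed neighborhood of $0$, and $\Sigma$ is $\kappa$-Lipschitz. A cone $C$ is *$\kappa$-regular* if $\Lambda(C;\theta)$ has exactly one solution $\Sigma_C(\theta)$ for every $\theta$, and $\Sigma_C$ is $\kappa$-Lipschitz.

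The first notion is Robinson's strong regularity [18]. The weak limit argument in the next proof is standard; compare [3, 10].

**Lemma 4.2.** *If $(K,\zeta)$ is $\kappa$-regular, then $C=\mathcal C(K,\zeta)$ is $\kappa$-regular and $\Sigma'(0;\cdot)=\Sigma_C$.*

*Proof.* Fix $\theta=(a,b)$. For small $t>0$, put $(d_t,u_t)=\Sigma(t\theta)/t$ and $w_t=Bd_t+b$. These are bounded, so they converge weakly to some $(d,u,w)$ along a sequence $t\downarrow0$. The two linear equations pass to the limit.

The inclusions $\mu\in N_K(y)$ and $\mu+tu_t\in N_K(y+tw_t)$ give
$$-t\langle u_t,w_t\rangle\le\langle\mu,w_t\rangle\le0.$$
Hence $w\in T_K(y)\cap\mu^\perp=C$ and $\langle u_t,w_t\rangle\ge0$.

If $h\perp\mu$ and $y+sh\in K$ for some $s>0$, then $\langle\mu+tu_t,sh-tw_t\rangle\le0$. This gives $s\langle u_t,h\rangle\le t\langle u_t,w_t\rangle$, so $\langle u,h\rangle\le0$. Polyhedricity yields $u\in C^\circ$. Finally,
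$$0\le\langle u_t,w_t\rangle=-\langle Ad_t,d_t\rangle-\langle a,d_t\rangle+\langle u_t,b\rangle,$$
and (W) gives $\langle u,w\rangle\ge0$. Thus $(d,u)$ solves $\Lambda(C;\theta)$.

Now let $(d,u)$ be any solution of $\Lambda(C;\theta)$, with $w=Bd+b$. Put $y_t=\Pi_K(\zeta+t(w+u))$ and $\mu_t=\zeta+t(w+u)-y_t$. By (2), $y_t=y+tw+o(t)$ and $\mu_t=\mu+tu+o(t)$. Therefore $(td,\mu_t-\mu)$ solves $\Lambda(K,\zeta;\theta_t)$ for some $\theta_t=t\theta+o(t)$. It follows that $\Sigma(t\theta)=t(d,u)+o(t)$. This proves uniqueness and the derivative formula. The Lipschitz constant passes to the limit. ∎

**Lemma 4.3.**

(i) *If $(K,\zeta)$ is $\kappa$-regular, then $\mathcal C(K,\bar\zeta)$ is $\kappa$-regular for all $\bar\zeta$ near $\zeta$.*

(ii) *Let the cone $C$ be a $\kappa$-regular box. Then $(C,\delta)$ and $\mathcal C(C,\delta)$ are $\kappa$-regular for every $\delta$. If $(\bar d,\bar u)=\Sigma_C(\bar a,\bar b)$ and $\bar w=B\bar d+\bar b$, then the directional derivative of $\Sigma_C$ at $(\bar a,\bar b)$ is $\Sigma_{\mathcal C(C,\bar w+\bar u)}$.*

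(iii) *For such a cone $C$, every $V\in\mathcal V(C)$ is $\kappa$-regular, and $\Sigma_V$ is linear.*

*Proof.* Suppose that $\bar\xi=(\bar d,\bar u)$ solves $\Lambda(K,\zeta;\bar\theta)$, and put $\bar\zeta=\zeta+\bar w+\bar u$. Then $\xi$ solves $\Lambda(K,\bar\zeta;\theta)$ if and only if $\bar\xi+\xi$ solves $\Lambda(K,\zeta;\bar\theta+\theta)$.

Every $\bar\zeta$ arises in this way: take $\bar d=0$, $\bar w=\Pi_K\bar\zeta-y$, $\bar u=\bar\zeta-\zeta-\bar w$, and $\bar\theta=(-B^*\bar u,\bar w)$. These quantities are small when $\bar\zeta$ is near $\zeta$. Hence $\kappa$-regularity passes from $(K,\zeta)$ to all nearby pairs $(K,\bar\zeta)$, and from a cone $C$ to all pairs $(C,\delta)$. Lemma 4.2 gives (i) and (ii). Statement (iii) follows from (ii) and Lemma 3.4, since $\Lambda(V;\theta)$ is a linear system. ∎

## 5. Lexicographic derivatives of solutions of Hilbert space programs

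Let $K\subset Y$ be a box. Let $f$ and $g$ be $C^2$ maps from an open subset of $P\times X$ into $\mathbb R$ and $Y$, respectively. Consider
$$\min_x\ f(p,x)\qquad\text{s.t.}\quad g(p,x)\in K. \tag{5}$$
With $\mathcal L=f+\langle\mu,g\rangle$ and $z=(x,\mu)$, the KKT system is
$$\nabla_x\mathcal L(p,x,\mu)=0,\qquad g(p,x)=\Pi_K(g(p,x)+\mu). \tag{6}$$
Fix a solution $(p^0,z^0)$, with $z^0=(x^0,\mu^0)$, and let $G=(\nabla_x\mathcal L,g)$. Evaluating at this point, set
$$A=\nabla^2_{xx}\mathcal L,\quad B=D_xg,\quad E=(E_1,E_2)=D_pG,\quad\zeta^0=g+\mu^0,\quad C_0=\mathcal C(K,\zeta^0).$$
The KKT point is called *regular* if (W) holds and $(K,\zeta^0)$ is $\kappa$-regular for some $\kappa>0$.

**Lemma 5.1.** *Let $(p^0,z^0)$ be regular.*

(i) *For $p$ near $p^0$, system (6) has exactly one solution $\tilde z(p)=(\tilde x(p),\tilde\mu(p))$ near $z^0$. The map $\tilde z$ is Lipschitz, and $\tilde z'(p^0;\cdot)=\psi_0:=\Sigma_{C_0}\circ E$.*

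(ii) *Let $v$ be a Gâteaux point of $\psi_0$. If $p_k=p^0+t_kv_k$ are Gâteaux points of $\tilde z$, with $t_k\downarrow0$ and $v_k\to v$, then $D\tilde z(p_k)h\to D\psi_0(v)h$ for every $h\in P$. In particular, $D\psi_0(v)\in\partial^{\rm B}\tilde z(p^0)$.*

*Proof.* (i) This is Robinson's argument [18]. For $\xi=(d,u)$, put
$$r(p,\xi)=G(p,z^0+\xi)-G(p^0,z^0)-(Ad+B^*u,Bd).$$
Near $(p^0,0)$, the point $(p,z^0+\xi)$ solves (6) if and only if $\xi=\Sigma(r(p,\xi))$. The map $r$ is $C^1$, with $r(p^0,0)=0$ and $Dr(p^0,0)=(E,0)$. Hence $\xi\mapsto\Sigma(r(p,\xi))$ is a uniform contraction of a small closed ball, and its fixed point is Lipschitz in $p$. Moreover,
$$\tilde z(p)-z^0=\Sigma(E(p-p^0))+o(\|p-p^0\|),$$
so Lemma 4.2 gives the derivative.

(ii) First let $p_k\to p^0$ be arbitrary Gâteaux points of $\tilde z$. Put $\zeta_k=g(p_k,\tilde x(p_k))+\tilde\mu(p_k)$ and $\widehat C_k=\mathcal C(K,\zeta_k)$. Fix $h\in P$, and let $(d_k,u_k)=D\tilde z(p_k)h$. Differentiating (6) at $p_k$ in the directions $\pm h$, by means of (2), gives
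$$Ad_k+B^*u_k+a_k=0,\qquad Bd_k+b_k\in\operatorname{lin}\widehat C_k,\qquad u_k\perp\widehat C_k, \tag{7}$$
where
$$(a_k,b_k)=DG(p_k,\tilde z(p_k))(h,d_k,u_k)-(Ad_k+B^*u_k,Bd_k).$$
Since $(d_k,u_k)$ is bounded and $DG$ is continuous, $(a_k,b_k)\to Eh$.

Now let $p_k$ be as in the statement. Write $(d,u)=\psi_0(v)$, $w=Bd+E_2v$, and $C_1=\mathcal C(C_0,w+u)$. By (i), $\zeta_k=\zeta^0+t_k(w+u)+o(t_k)$. By Lemma 4.3(ii), $D\psi_0(v)=\Sigma_{C_1}\circ E$. Let $(\bar d,\bar u)=D\psi_0(v)h$ and $\bar w=B\bar d+E_2h$. Replacing $h$ by $-h$ shows that $\bar w\in\operatorname{lin}C_1$ and $\bar u\perp C_1$.

Lemma 3.2 provides $\hat w_k\in\operatorname{lin}\widehat C_k$ and $\hat u_k\perp\widehat C_k$ with $\hat w_k\to\bar w$ and $\hat u_k\to\bar u$. Then $(\bar d,\hat u_k)$ solves $\Lambda(\widehat C_k;\hat\theta_k)$, where
$$\hat\theta_k=(-A\bar d-B^*\hat u_k,\ \hat w_k-B\bar d)\to Eh.$$
By (7), $(d_k,u_k)$ solves $\Lambda(\widehat C_k;(a_k,b_k))$. For large $k$, Lemma 4.3(i) therefore gives
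$$\|(d_k,u_k)-(\bar d,\hat u_k)\|\le\kappa\|(a_k,b_k)-\hat\theta_k\|\to0.$$
Sequences $p_k$ as in the statement exist because Gâteaux points are dense. ∎

Given directions $M=(m_1,m_2,\dots)$ in $P$, define recursively
$$(d_j,u_j)=\Sigma_{C_{j-1}}(Em_j),\qquad w_j=Bd_j+E_2m_j,\qquad C_j=\mathcal C(C_{j-1},w_j+u_j). \tag{8}$$
At a regular point, Lemmas 3.1, 4.2, and 4.3 show that every $C_j$ is a $\kappa$-regular box. The recursion is therefore well defined.

**Theorem 5.2.** *Let $(p^0,z^0)$ be a regular KKT point of (5).*

(i) *The solution $\tilde z$ is L-smooth at $p^0$. Its iterated derivatives along $M$ are $\psi_j=\Sigma_{C_j}\circ E$, and its LD-derivative has the columns $(d_j,u_j)$.*

(ii) *If $M$ is total, then the L-derivative exists, and*
$$J_{\rm L}\tilde z(p^0;M)=\Sigma_VE,\qquad V=\operatorname{cl}\bigcup_j\operatorname{lin}C_j.$$

(iii) *The following relations hold:*
$$\operatorname{cl}\partial^{\rm L}\tilde z(p^0)=\partial^{\rm B}\psi_0(0)\ \subset\ \partial^{\rm B}\tilde z(p^0)\ \subset\ \{\Sigma_VE:V\in\mathcal V(C_0)\}.$$

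(iv) *For all $m_1$ outside a set that is null for every nondegenerate Gaussian measure, $J_{\rm L}\tilde z(p^0;M)=\Sigma_{\operatorname{lin}C_1}E$ for every total $M$ that begins with $m_1$.*

(v) *If the map $(v,d)\mapsto Ev+(Ad,Bd)$ is onto $X\times Y$, then $\partial^{\rm L}\tilde z(p^0)$ equals all the sets in* (iii).

*Proof.* (i) This follows by induction from Lemmas 5.1(i) and 4.3(ii).

(ii) By (1), the ideals $\operatorname{lin}C_j$ increase and the ideals $\operatorname{sp}C_j$ decrease. Hence $V$ is a closed ideal with $\operatorname{lin}C_l\subset V\subset\operatorname{sp}C_l$ for every $l$. By Lemma 4.3(iii), $J=\Sigma_VE$ is a bounded linear operator.

Let $m=\sum_{j\le l}\alpha_jm_j$ and $(d,u,w)=\sum_{j\le l}\alpha_j(d_j,u_j,w_j)$. By (1), $w\in\operatorname{lin}C_l$ and $u\perp\operatorname{sp}C_l$. Thus $(d,u)$ solves $\Lambda(V;Em)$. Also, adding $(d,u)$ to the solution of $\Lambda(C_l;Ev)$ produces the solution of $\Lambda(C_l;E(v+m))$. Therefore
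$$\psi_l(v+m)=\psi_l(v)+Jm\qquad\text{for }v\in P,\ m\in\operatorname{span}\{m_1,\dots,m_l\}. \tag{9}$$
The maps $\psi_l$ share the Lipschitz constant $\kappa\|E\|$, and $M$ is total. Taking $v=0$ in (9) shows that $\psi_l\to J$ pointwise.

(iii) Let $\mathcal D_j$ be the closure of the set of all Gâteaux derivatives of $\psi_j$. By positive homogeneity, $\mathcal D_0=\partial^{\rm B}\psi_0(0)$. By Lemma 5.1(ii), $\mathcal D_0\subset\partial^{\rm B}\tilde z(p^0)$.

The map $\psi_{j-1}$ is itself the KKT solution map of the program
$$\min_d\ \tfrac12\langle Ad,d\rangle+\langle E_1v,d\rangle\qquad\text{s.t.}\quad Bd+E_2v\in C_{j-1}, \tag{10}$$
with parameter $v$. This program has the form (5), with the same $A,B,E$. Its KKT point at $v=m_j$ is regular by Lemma 4.3(ii). Applying Lemma 5.1(ii) to (10) gives
$$\mathcal D_j\subset\partial^{\rm B}\psi_{j-1}(m_j)\subset\mathcal D_{j-1}.$$
Let $M$ be total, and let $J_l$ be any Gâteaux derivative of $\psi_l$. Then $J_l\in\mathcal D_0$ and $\|J_l\|\le\kappa\|E\|$. By (9), $J_l$ agrees with $J$ on $m_1,\dots,m_l$. So $J_l\to J$ strongly, and $J\in\mathcal D_0$.

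Conversely, if $m_1$ is a Gâteaux point of $\psi_0$, then $\psi_1=D\psi_0(m_1)$ is linear and $\psi_j=\psi_1$ for all $j\ge1$. Thus $D\psi_0(m_1)$ is an L-derivative. This proves the equality in (iii).

For the last inclusion, let $D\tilde z(p_k)\to J$ strongly with $p_k\to p^0$. Using the notation of (7), set
$$V=\{s\in Y:\operatorname{dist}(s,\operatorname{lin}\widehat C_k)\to0\}.$$
This is a closed subspace, and it is an ideal by continuity of $\sqcap$. Corollary 3.3(i) gives $V\in\mathcal V(C_0)$. Passing to the limit in (7) shows that $Jh$ solves $\Lambda(V;Eh)$ for every $h$.

(iv) Outside such a null set, $m_1$ is a Gâteaux point of $\psi_0$, and the L-derivative is $\psi_1$. As in the proof of Lemma 5.1(ii), the pair $(d,u)=\psi_1(h)$ satisfies $Bd+E_2h\in\operatorname{lin}C_1$ and $u\perp C_1$. So it solves $\Lambda(\operatorname{lin}C_1;Eh)$.

(v) Let $V\in\mathcal V(C_0)$. By Lemma 3.4, $V=\mathcal C(C_0,w+u)$ for some $w,u$ with $w=\Pi_{C_0}(w+u)$. Choose $(m_1,d)$ with $Em_1+(Ad,Bd)=(-B^*u,w)$. Then (8) gives $C_1=V$. Thus $\psi_1=\Sigma_VE$ is linear and is an L-derivative. ∎

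Regularity is now derived from the familiar conditions of nonlinear programming.

**Definition 5.3.** *LICQ* holds at the KKT point if $BX$ has finite codimension in $Y$ and
$$BX+\operatorname{lin}C_0=Y.$$
*SSOSC* holds if $A=A_0+A_1$, where $A_1$ is compact and $\langle A_0d,d\rangle\ge c\|d\|^2$ for some $c>0$ and all $d$, and if
$$\langle Ad,d\rangle>0\qquad\text{for all }d\ne0\text{ with }Bd\in\operatorname{sp}C_0.$$

For constraints of the form $x\in K$, point-based criteria of this type appear in [11].

**Lemma 5.4.** *A KKT point satisfying LICQ and SSOSC is regular.*

*Proof.* If $d_k\rightharpoonup d$, then
$$\langle Ad_k,d_k\rangle\ge\langle Ad,d\rangle+c\|d_k-d\|^2+o(1).$$
This gives (W), and also the implication
$$d_k\rightharpoonup d,\quad Bd\in\operatorname{sp}C_0,\quad\limsup\langle Ad_k,d_k\rangle\le0\quad\Longrightarrow\quad d_k\to0. \tag{11}$$
The range of $B$ has finite codimension and is therefore closed. Let $Q$ be the orthogonal projection onto the finite-dimensional space $\ker B^*$. For some $c'>0$,
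$$\|B^*u\|^2+\|Qu\|^2\ge c'\|u\|^2\qquad\text{for all }u\in Y. \tag{12}$$

*Uniqueness and Lipschitz estimate.* It is claimed that there are $\kappa,\varepsilon>0$ such that
$$\|\xi-\xi'\|\le\kappa\|\theta-\theta'\| \tag{13}$$
whenever $\xi$ and $\xi'$ solve $\Lambda(K,\zeta^0;\cdot)$ for $\theta$ and $\theta'$, and all four have norm at most $\varepsilon$.

Otherwise there are such quadruples tending to zero with $\tau_k=\|\xi_k-\xi_k'\|>k\|\theta_k-\theta_k'\|$. Let $(d_k,u_k,w_k)$ be the differences of the corresponding $(d,u,w)$, divided by $\tau_k$. Then $\|(d_k,u_k)\|=1$, and by monotonicity of $N_K$,
$$Ad_k+B^*u_k\to0,\qquad w_k-Bd_k\to0,\qquad\langle u_k,w_k\rangle\ge0.$$
Pass to a subsequence with $(d_k,u_k)\rightharpoonup(d,u)$. Corollary 3.3(ii) gives $Bd\in\operatorname{sp}C_0$ and $u\perp\operatorname{lin}C_0$.

Since $\langle Ad_k,d_k\rangle=-\langle u_k,w_k\rangle+o(1)$, (11) gives $d_k\to0$. Hence $B^*u_k\to0$, and $u$ is orthogonal to $BX+\operatorname{lin}C_0=Y$. Thus $u=0$ and $Qu_k\to0$. By (12), $u_k\to0$, a contradiction.

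*Existence.* Let $y^0=g(p^0,x^0)$, and consider the modified system
$$A_0d+B^*u+a=0,\qquad\mu^0+u\in N_K(y^0+Bd+b-Qu).$$
Eliminating $d$ gives
$$b-BA_0^{-1}a\in(BA_0^{-1}B^*+Q)u+N_K^{-1}(\mu^0+u)-y^0.$$
The linear operator here is coercive by (12), and $N_K^{-1}$ is maximal monotone. So the modified system has a unique solution $\widehat\Sigma(\theta)=(d,u)$ for every $\theta=(a,b)$. The map $\widehat\Sigma$ is Lipschitz, and $\widehat\Sigma(0)=0$.

This solution also solves $\Lambda(K,\zeta^0;\Theta(\theta))$, where $\Theta(\theta)=\theta-(A_1d,Qu)$. The continuous map $\Theta$ is a compact perturbation of the identity. It is injective near $0$: if $\Theta(\theta)=\Theta(\theta')$, then (13) gives $\widehat\Sigma(\theta)=\widehat\Sigma(\theta')$, and hence $\theta=\theta'$.

Schauder's invariance of domain theorem [6, Chapter 2] states that an injective, continuous, compact perturbation of the identity on an open subset of a Banach space is an open map. Hence $\Lambda(K,\zeta^0;\theta)$ has a solution of norm less than $\varepsilon$ for every small $\theta$. Together with (13), this proves regularity. ∎

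The extension of [21, Theorem 5.5] can now be stated.

**Theorem 5.5.** *Let $P$ be a separable Banach space, $X$ a Hilbert space, and $K$ a box in a separable Hilbert space $Y$ with continuous lattice operations. Let $f$ and $g$ be $C^2$, and let $(p^0,x^0,\mu^0)$ be a KKT point of (5) satisfying LICQ and SSOSC in the sense of Definition 5.3.*

(i) *For $p$ near $p^0$, there is a locally unique KKT pair $\tilde z(p)=(\tilde x(p),\tilde\mu(p))$. It is Lipschitz in $p$, and $\tilde x(p)$ is a strict local minimizer of (5).*

(ii) *The map $\tilde z$ is L-smooth at $p^0$. The $j$th column $(d_j,u_j)$ of its LD-derivative along $M$ consists of the unique minimizer and the unique multiplier of the QP (10) with $v=m_j$. The objective of this QP is strictly convex on its feasible set.*

(iii) *For every total $M$, the L-derivative $J_{\rm L}\tilde z(p^0;M)$ exists and belongs to $\partial^{\rm B}\tilde z(p^0)$. With $V=\operatorname{cl}\bigcup_j\operatorname{lin}C_j$, it maps $h\in P$ to the unique solution $(d,u)$ of*
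$$Ad+B^*u+E_1h=0,\qquad Bd+E_2h\in V,\qquad u\in V^\perp. \tag{14}$$

*The other conclusions of Theorem 5.2 hold as well.*

*Proof.* Lemmas 5.4 and 5.1 and Theorem 5.2 give everything except the assertions about minimizers.

The system $\Lambda(C_{j-1};Em_j)$ is the KKT system of (10). Any two feasible points of (10) differ by an element of $B^{-1}(\operatorname{sp}C_0)$, on which $A$ is positive. This gives strict convexity, and (ii) follows.

For (i), let $A_p,B_p,\widehat C_p$ be the analogues of $A,B,C_0$ at $(p,\tilde z(p))$. First, SSOSC holds there for all $p$ near $p^0$. The decomposition into a coercive and a compact operator persists because $A_p\to A$ in norm. If positivity failed along some $p_k\to p^0$, there would be unit vectors $d_k\rightharpoonup d$ with
$$B_{p_k}d_k\in\operatorname{sp}\widehat C_{p_k},\qquad\langle A_{p_k}d_k,d_k\rangle\le0.$$
Corollary 3.3(i) would give $Bd\in\operatorname{sp}C_0$, contradicting (11).

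Fix such a $p$, and write $(x,\mu)=\tilde z(p)$. Suppose that feasible points $x_k=x+t_kd_k$, with $t_k\downarrow0$ and unit vectors $d_k\rightharpoonup d$, satisfy $f(p,x_k)\le f(p,x)$. Then $B_pd\in T_K(g(p,x))$. Expanding the Lagrangian gives
$$[f(p,x_k)-f(p,x)]+\langle\mu,g(p,x_k)-g(p,x)\rangle=\tfrac12t_k^2\langle A_pd_k,d_k\rangle+o(t_k^2).$$
Both terms on the left are nonpositive. Hence $\limsup\langle A_pd_k,d_k\rangle\le0$, and each of the two terms is $O(t_k^2)$. The latter implies $\langle\mu,B_pd\rangle=0$, so $B_pd\in\widehat C_p$. This contradicts (11), applied at $p$. ∎

*Remark 5.6.* Let $P$ and $X$ be finite-dimensional, $Y=\mathbb R^m$, and $K=-\mathbb R^m_+$. Then $\operatorname{lin}C_0$ consists of the vectors vanishing on the active indices, and $\operatorname{sp}C_0$ of those vanishing on the strongly active indices. Definition 5.3 is exactly the classical LICQ and SSOSC. The recursion (8) solves the sensitivity system of [21] column by column, through the QPs of [20]. The $PC^1$ conclusion of [21] does not carry over to infinitely many constraints (Example 5.8).

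*Remark 5.7.* The objective value $\phi(p)=f(p,\tilde x(p))$ satisfies $\phi'(p^0;v)=D_p\mathcal L(p^0,z^0)v$, by the chain rule and $C_0\subset(\mu^0)^\perp$. All of its L-derivatives therefore equal $D_p\mathcal L(p^0,z^0)$. Also, Lemmas 5.1 and 5.4 and Theorem 5.2 do not depend on the symmetry of $A$. They remain valid for variational inequalities in which $\nabla_xf$ is replaced by any $C^1$ map.

For finitely many parameters, Theorem 5.5 gives the following procedure.

**Algorithm 1.** Evaluate a B-subdifferential element of the primal-dual solution.

*Input:* a basis $m_1,\dots,m_n$ of $P$.

1. Compute the critical cone $C_0$.
2. For $j=1,\dots,n$, solve (10) with $v=m_j$, and set $C_j=\operatorname{cl}(C_{j-1}-\mathbb R_+w_j)\cap u_j^\perp$.
3. Return the solution operator of (14) with $V=\operatorname{lin}C_n$.

If $m_1$ is drawn from a nondegenerate Gaussian distribution, then almost surely step 2 may be stopped after $j=1$, with $V=\operatorname{lin}C_1$. By Theorem 5.2(iv), this one-QP version is also valid when $P$ is infinite-dimensional.

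*Example 5.8.* Let $P=\mathbb R^2$, $X=Y=L^2(0,2\pi)$, and $e(s)=(\cos s,\sin s)$. Minimize $\frac12\|x-p\cdot e\|^2$ subject to $x\le0$. Then $\tilde x(p)=\min(0,p\cdot e)$, and at $p^0=0$ the critical cone is $C_0=-Y_+$. For $m_1\ne0$, the cone $C_1$ is the subspace of functions vanishing where $m_1\cdot e>0$. The primal L-derivative is
$$h\mapsto\mathbf 1_{\{m_1\cdot e<0\}}\,h\cdot e.$$
The closed form of $\tilde x$ shows that these operators make up $\partial^{\rm B}\tilde x(0)$. There is a continuum of them, so $\tilde x$ is not $PC^1$.

Releasing all weakly active constraints ($V=\operatorname{sp}C_0$) gives $h\mapsto h\cdot e$. Enforcing all of them ($V=\operatorname{lin}C_0$) gives the zero operator. Neither is a B-subdifferential element.

*Example 5.9.* Let $\Omega\subset\mathbb R^n$ be bounded and open, and give $X=Y=H^1_0(\Omega)$ the Dirichlet inner product. Consider the bilateral obstacle problem
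$$\min_x\ \tfrac12\int_\Omega|\nabla x|^2-\langle\ell(p),x\rangle\qquad\text{s.t.}\quad\underline x\le x\le\overline x\ \text{ a.e.}$$
Here $\ell:P\to H^{-1}(\Omega)$ is any $C^2$ map, and the obstacles are any measurable functions for which the problem is feasible. Since $A=B=I$, Theorem 5.5 applies at every parameter. It furnishes B-subdifferential elements without the monotonicity required in [15, 16].

Control problems with terminal constraints have a similar form. Take $X=L^2(0,T)$, $Y=X\times\mathbb R^q$, and $g=(x,c(p,x))$, with pointwise bounds on $x$ and the constraint $c\le0$. Then $BX$ has codimension $q$. LICQ requires the derivatives of the active components of $c$ to be independent on the controls that vanish wherever a bound is active. If the data are $C^2$ on $P\times L^2$ and the Hessian is a positive multiple of the identity plus a compact operator, only the positivity condition in SSOSC remains to be checked.

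The last example uses a polygon with accumulating vertices, a device employed in [19]. It shows that finite codimension cannot be removed from Definition 5.3.

*Example 5.10.* For $k\ge1$, let $\ell_k$ be the affine function that agrees with $s^2/2$ at $s=1/(k+1)$ and $s=1/k$. With $Y=\ell^2$ and $K=-Y_+$, consider
$$\min_{x\in\mathbb R^2}\ \tfrac12(x_1-p)^2+\tfrac12(x_2+1)^2\qquad\text{s.t.}\quad-x_2\le0,\quad2^{-k}(\ell_k(x_1)-x_2)\le0\ \ (k\ge1).$$
At $p^0=0$ the minimizer is $x^0=0$. Only the first constraint is active, and its multiplier is one. Thus $BX+\operatorname{lin}C_0=Y$ and $A=I$, so every hypothesis of Theorem 5.5 holds except finite codimension.

The minimizer is the projection of $(p,-1)$ onto the epigraph of $\varphi=\sup\{0,\ell_1,\ell_2,\dots\}$, and is therefore Lipschitz. Its first component $s=\tilde x_1(p)$ satisfies
$$p\in s+(1+\varphi(s))\,\partial\varphi(s).$$
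Hence $\tilde x_1(p)=p$ for $p\le0$. As $s\downarrow0$, the subgradients of $\varphi$ are $s+O(s^2)$, so $\tilde x_1(p)=p/2+O(p^2)$ as $p\downarrow0$. Thus $\tilde x_1$ is L-smooth at $0$, and its L-derivative along $m_1=1$ is $1/2$.

For small $p>0$, however, $\tilde x_1$ is locally piecewise affine. Its slope is $0$ when the minimizer rests at a vertex, and $1/(1+\alpha_k^2)$ when it moves along the edge with slope $\alpha_k$. Since $\alpha_k\to0$,
$$\partial^{\rm B}\tilde x_1(0)=\{0,1\},$$
which does not contain $1/2$.

## 6. Conclusions

The lexicographic sensitivity theorem for NLPs does not depend on having finitely many constraints. For $C^2$ programs with box constraints in a separable Hilbert space with continuous lattice operations, strong regularity and (W) make every L-derivative of the primal-dual solution a B-subdifferential element. Under LICQ and SSOSC as in Definition 5.3, such elements are obtained from convex QPs and a linear system, for any $C^2$ dependence on the parameter.

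Some cases remain outside this theory. The multiplier is locally unique throughout, so LICQ is not weakened in finite dimensions. Differentiability is required in the Hilbert norm, which excludes control problems with a two-norm discrepancy. Newton differentiability, studied for obstacle problems in [4], and the behavior of Algorithm 1 under discretization have not been addressed.
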